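\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lam}{\lambda}
\newcommand{\wx}{\widehat{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sz}{\mathfrak{n}}
\newcommand{\keff}{k_{\mathrm{eff}}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Mean-Variance Portfolio Selection on Contagion Networks:\\
Stress Tests, Diversification, and a Computational Threshold}
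\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a market with constant risk premia whose compensated price jumps arrive according to a multivariate Hawkes process. Its efficient frontier is determined by the exponent $\Lambda=\log(1+\mathrm{SR}^2)$, where $\mathrm{SR}$ is the best dynamic Sharpe ratio. When the variance of each jump size exceeds its squared mean, we show that $\Lambda$ lies within explicit factors of the value of a deterministic convex stress test. For a given jump law, the factors are uniform in the number of assets, the network and the horizon, provided that baseline intensities are bounded below, kernels and myopic jump exposures are bounded, and the excitation received by each source is uniformly subcritical. The condition on jump sizes is a sharp computational threshold. In such a class of markets, with exponential kernels and polynomially bounded parameters, $\Lambda$ has a polynomial-time constant-factor approximation when the condition holds, and is NP-hard to approximate within some polynomial factor when the reverse strict inequality holds. For $k$ identical uncorrelated assets, a fixed horizon and bounded incoming excitation, we find the order of $\Lambda$ for every network and every jump law. It always lies between $\sqrt{k}$ and $k$, and a single hub brings it down to $\sqrt{k}$ unless the jump size is constant.
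\end{abstract}

\section{Introduction}

Large price moves come in clusters, and they spread unevenly: a shock to one firm may unsettle the whole market, while a shock to another goes unnoticed. The mutually exciting processes of \citet{hawkes} describe both features, and \citet{acl} fit them to international equity returns. In such a model the excitation kernels form a weighted directed network. An investor would like to know how much of the benefit of holding many assets this network takes away.

\citet{ah} solve the problem of a logarithmic investor in a Hawkes market. \citet{sz} treat the precommitted mean-variance (MV) problem with exponential kernels. They express the efficient frontier through a non-local partial differential equation with one space variable for each source of jumps. Their numerical study has one source, and they report that a two-source example did not finish in three days. Thus the effect of the network on the frontier remained unknown, as did the question whether this curse of dimensionality belongs to the problem or to the method. They also leave non-exponential kernels open.

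Later work on the control of Hawkes systems includes Markov approximations of general kernels \citep{kt}, reinforcement learning \citep{bmy}, and near-optimal feedbacks on time grids \citep{lwx}. Explicit MV solutions exist for affine Volterra models with jumps \citep{dg}, but the squared market price of risk in the present model is not affine in the intensities. To our knowledge, no earlier result determines the order of the frontier's exponent uniformly over networks.

In this paper, we answer the two questions at the level of the exponent $\Lambda=\log(1+\mathrm{SR}^2)$. In a Poisson market with $k$ identical independent assets, $\Lambda$ is proportional to $k$, so it measures the gain from dynamic diversification. Our main results are the following.

\begin{itemize}
\item \emph{A convex formula (Theorem \ref{thm:main}).} Let $D$ be the value of a stress test, in which one chooses deterministic jump rates, pays their relative entropy, and adds the Poisson exponent at the resulting intensities. If each jump size $Z$ satisfies $\Var[Z]>(\Eb Z)^2$, then $\Lambda/D$ lies between two explicit constants. They depend only on the jump laws, on the largest jump exposure of the myopic portfolio, and on a number $\chi$ that measures how much one jump can raise one intensity relative to the baseline. The kernels need not be exponential, and one source may excite arbitrarily many others. For all other non-constant jump laws the same holds, with a constant that also involves the variation of the kernels and baselines over the horizon.

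\item \emph{A diversification law (Theorem \ref{thm:div}).} For $k$ identical uncorrelated assets, a fixed horizon and bounded incoming excitation, $\Lambda$ has the order of an explicit network invariant, unless the jump size is constant. This order is $k$ if the outgoing excitation is also bounded, $\sqrt k$ for a star, and $k^{1-1/d}$, up to a logarithm, for a regular tree of depth $d\ge2$. It is never below $\sqrt k$. With constant jump sizes it is always $k$.

\item \emph{A sharp computational threshold (Theorem \ref{thm:comp}).} Consider the exponential model with uniformly subcritical incoming excitation, bounded kernels and exposures, baselines bounded below, and polynomially bounded parameters. In polynomial time, $\Lambda$ can be approximated within a constant factor if $\Var[Z]>(\Eb Z)^2$, and within a logarithmic factor in the case of equality. If $\Var[Z]<(\Eb Z)^2$, approximation within some polynomial factor is NP-hard.
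\end{itemize}

These are estimates of the exponent. They do not give the minimal variance itself within a constant factor.

Several ideas come from earlier work. Our verification argument uses the opportunity process of \citet{ck}. Comparing a value process with a power of a linear expectation is the distortion method of \citet{zar} and \citet{fs}, and the special role of a squared correlation equal to $1/2$ is known in stochastic volatility models \citep{hob}. The entropy term in $D$ is the multivariate form of the rate function of \citet{gz}, and stress tests based on relative entropy appear in \citet{bc}. \citet{ah} observe formally that power and exponential investors act as if the intensities were distorted. Replacing a free energy by a deterministic variational problem is the mean-field approximation; see \citet{cd}. Our version allows hubs, at the price of a constant factor. That hubs weaken diversification in static production networks is shown by \citet{acot} and \citet{aot}. The best-known computational threshold of our type is that of the hard-core model \citep{weitz,sly}.

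Section \ref{sec:prob} sets up the market. Section \ref{sec:heur} motivates the stress test and states four lemmas. Sections \ref{sec:main}, \ref{sec:net} and \ref{sec:comp} contain the three theorems, and Section \ref{sec:con} concludes. Two appendices hold the remaining proofs.

\section{Problem formulation}\label{sec:prob}

We fix a horizon $T<\infty$. Inequalities between vectors or matrices are entrywise, $A_{(l)}$ is the $l$th column of $A$, $\one$ is the vector of ones, and $(f*g)(t)=\int_0^tf(t-u)g(u)\,\dd u$.

\subsection{Hawkes jumps on a network}

Let $N=(N_1,\ldots,N_m)^\top$ be a point process without common jumps, with natural filtration $(\Fc^N_t)$ and intensity
\begin{equation}\label{eq:lam}
\lam(t)=\mu(t)+\int_{[0,t)}\Phi(t-u)\,\dd N(u).
\end{equation}
The baseline $\mu>0$ and the matrix kernel $\Phi\ge0$ are continuous on $[0,T]$. We call the components of $N$ \emph{sources}. The \emph{exponential model} of \citet{sz} is
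\begin{equation}\label{eq:exp}
\Phi_{lj}(t)=\beta_{lj}e^{-\alpha_lt},\qquad \mu_l(t)=\lam_{l\infty}+(\lam_{l0}-\lam_{l\infty})e^{-\alpha_lt}.
\end{equation}
With $\Phi^{*d}$ the $d$-fold convolution, put
\[
\underline\mu:=\min_{l,t}\mu_l(t),\qquad \phi_d:=\max_{l,j,t}(\Phi^{*d})_{lj}(t),\qquad \chi:=\frac1{\underline\mu}\sum_{d\ge1}(2d-1)\phi_d .
\]
Let $\omega\in[1,\infty]$ be the least number such that $\mu(t)\le\omega\mu(t')$ and $\Phi(t)\le\omega\Phi(t')$ for all $t,t'\in[0,T]$, with $\omega=\infty$ if there is none.

\begin{rmk}\label{rmk:chi}
If $\sum_j\int_0^T\Phi_{lj}\,\dd t\le\bar n<1$ for every $l$, induction gives $\phi_d\le\phi_1\bar n^{d-1}$. If $\sum_j\Phi_{lj}(t)\le K$ for all $l$ and $t$, it gives $\phi_d\le K(KT)^{d-1}/(d-1)!$. In these two cases, respectively,
\[
\chi\le\frac{\phi_1(1+\bar n)}{\underline\mu(1-\bar n)^2}\qquad\text{and}\qquad\chi\le\frac{K(1+2KT)e^{KT}}{\underline\mu}.
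\]
Neither bound involves $m$ or the column sums of $\Phi$, which measure the excitation that a source sends out.
\end{rmk}

For a bounded predictable $c\ge-\one$, define the nonnegative local martingale
\[
\Ec_t[c]:=\exp\Big(-\int_0^tc^\top\lam\,\dd u\Big)\prod_{l}\prod_{u\le t}\big(1+c_l(u)\Delta N_l(u)\big).
\]
We shall change the intensity of $N_l$ to $(1+c_l)\lam_l+\zeta_l$, where $\zeta\ge0$ is bounded and deterministic. Under every measure, $\lam$ denotes the path functional \eqref{eq:lam}. The new intensity grows at most linearly in the number of jumps, so $N$ does not explode and has finite second moments. The new law is absolutely continuous, with density $\Ec_T[c]$ when $\zeta=0$. We refer to \citet{bre} for Girsanov's theorem and martingale representation, and to \citet{bm} for the construction of Hawkes processes by thinning.

\subsection{Financial market and efficient frontier}

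There is a bank account with rate $r$, and there are $k$ risky assets with $\dd S_i(t)=S_i(t-)(r\,\dd t+\dd R_i(t))$, where
\[
\dd R(t)=B\,\dd t+\sigma\,\dd W(t)+\sum_{l=1}^mJ_{(l)}\big(Z_l(t)\,\dd N_l(t)-\Eb[Z_l]\lam_l(t)\,\dd t\big).
\]

\begin{ass}\label{ass}
The coefficients $B\ne0$, $\sigma$ and $J\in[0,1]^{k\times m}$ are constant, and $\sigma\sigma^\top$ is positive definite. The jump sizes of source $l$ are i.i.d.\ with law $\nu_l$ on $(-1,\infty)$, and $0<\Eb[Z_l^2]<\infty$. The Brownian motion $W$, the process $N$ and all jump sizes are independent. The filtration is generated by $W$ and the marked jumps.
\end{ass}

Write
\[
s_l:=\sqrt{\Eb[Z_l^2]},\qquad \rho_l:=\Eb[Z_l]/s_l,\qquad \rho:=\max_l|\rho_l|\le1 .
\]
Thus $\rho_l^2<1/2$ means $\Var[Z_l]>(\Eb Z_l)^2$, and $\rho_l^2=1$ means that $Z_l$ is constant. The \emph{exposure} of a portfolio $\pi\in\Rb^k$ to source $l$ is $y_l(\pi):=s_lJ_{(l)}^\top\pi$. Define
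\[
\Sigma(\lam):=\sigma\sigma^\top+\sum_l\lam_ls_l^2J_{(l)}J_{(l)}^\top,\qquad\Theta(\lam):=B^\top\Sigma(\lam)^{-1}B .
\]
The largest exposure of the myopic portfolio is
\[
\kappa:=\sup\big\{|y_l(\Sigma(\lam)^{-1}B)|:\ l\le m,\ t\le T,\ \lam\ge\mu(t)\big\}.
\]
It is finite, because that portfolio satisfies $\sum_l\lam_ly_l^2\le\Theta(\lam)\le\Theta(0)$.

\begin{lemma}\label{lem:Theta}
The function $\Theta$ is convex and nonincreasing. If a random vector $\lam>0$ satisfies $\Eb[1/\lam_l]\le C/\bar\lam_l$ for all $l$, where $C\ge1$, then $\Eb\,\Theta(\lam)\le C\,\Theta(\bar\lam)$. In particular, $\Theta(\bar\lam/C)\le C\,\Theta(\bar\lam)$.
\end{lemma}

\begin{proof}
We have
\[
\Theta(\lam)=\max_\pi\{2\pi^\top B-\pi^\top\Sigma(\lam)\pi\}
=\min\Big\{|u|^2+\sum_l\frac{v_l^2}{\lam_l}:\ \sigma u+\sum_lv_ls_lJ_{(l)}=B\Big\}.
\]
The first formula gives convexity and monotonicity. For the rest, use in the second formula the pair $(u,v)$ that is optimal at $\bar\lam$.
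\end{proof}

A predictable process $\pi$ of dollar amounts is \emph{admissible} if $\Eb\int_0^T\pi^\top\Sigma(\lam)\pi\,\dd t<\infty$. Its terminal wealth is $X(T)=x_0e^{rT}+\int_0^Te^{r(T-t)}\pi^\top\dd R$. The MV problem is to minimize $\Var[X(T)]$ subject to $\Eb[X(T)]=\xi$.

\begin{definition}
The \emph{frontier exponent} is
\[
\Lambda:=-\log\inf_{\pi\text{ admissible}}\Eb\big[\wx(T)^2\big],\qquad\wx(t):=1-\int_0^t\pi^\top\dd R .
\]
\end{definition}

The terminal gains form a linear space. A gain $\mathcal G$ with Sharpe ratio $\mathrm{SR}(\mathcal G)$ satisfies $\min_c\Eb(1-c\,\mathcal G)^2=1/(1+\mathrm{SR}(\mathcal G)^2)$. Hence $\Lambda=\log(1+\mathrm{SR}^2)$, where $\mathrm{SR}$ is the supremum of these ratios, and the efficient frontier is
\[
\inf\Var[X(T)]=\frac{(\xi-x_0e^{rT})^2}{e^{\Lambda}-1}.
\]
In the notation of \citet{sz}, $\Lambda=-g(0,\lam_0)$. We do not use their equation for $g$.

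\section{Heuristic derivations and auxiliary results}\label{sec:heur}

We first explain informally where the stress test and the threshold come from. The proofs use only the definitions and lemmas of this section.

For a deterministic intensity, $\Lambda=\int_0^T\Theta(\lam)\,\dd t$. A first guess for a random intensity is therefore $e^{-\Lambda}\approx\Eb\exp(-\int_0^T\Theta(\lam)\,\dd t)$. In a large market this expectation can be dominated by rare cascades. The probability of observing jump rates $x$ when the intensity is $\lam$ decays at the rate
\[
h(x\,|\,\lam):=x\log(x/\lam)-x+\lam ,
\]
and rates $x(\cdot)$ produce the intensity $\mu+\Phi*x$. This suggests the following quantity.

\begin{definition}
The value of the \emph{stress test} is
\begin{equation}\label{eq:D}
D:=\inf_{x}\int_0^T\Big[\sum_lh\big(x_l\,|\,(\mu+\Phi*x)_l\big)+\Theta(\mu+\Phi*x)\Big]\dd t ,
\end{equation}
where $x:[0,T]\to\Rb_+^m$ is bounded and measurable.
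\end{definition}

Since $h$ is jointly convex, \eqref{eq:D} is a deterministic convex problem.

The guess ignores hedging. Suppose that a jump of source $l$ multiplies the future quadratic loss by $e^p$. With exposure $y$ per unit of $\wx$, the loss then grows, per unit of intensity, at the rate
\begin{equation}\label{eq:H}
(1-2\rho_ly+y^2)e^p-1+2\rho_ly=H_l(p)+e^p\big(y-\rho_l(1-e^{-p})\big)^2,
\end{equation}
where
\[
H_l(p):=e^p-1-\rho_l^2(e^p-2+e^{-p})=p+(\tfrac12-\rho_l^2)p^2+O(p^3).
\]
The function $H_l$ is increasing. If $\rho_l^2>1/2$, then $H_l(p)<p$ for small $p>0$. Hedging can then damp a cascade at every generation, and the guess may fail.

We turn to the rigorous tools, which are proved in Appendix \ref{app:lem}. The first gives upper bounds on $\Lambda$.

\begin{lemma}\label{lem:ver}
Let $Y$ be positive and bounded, with $Y(T)=1$ and $\dd Y=Y_-(A\,\dd t+U^\top\dd N)$, where $U>-\one$ is bounded and predictable. Suppose that, $\dd t\otimes\dd\Pb$-a.e., for all $\pi\in\Rb^k$ and with $y=y(\pi)$,
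\begin{equation}\label{eq:ver}
A-2\pi^\top B+|\sigma^\top\pi|^2+\sum_l\lam_l\big[U_l-2\rho_lU_ly_l+(1+U_l)y_l^2\big]\ge0 .
\end{equation}
Then $\Lambda\le-\log Y(0)$. In particular, $\Lambda\le T\Theta(0)$.
\end{lemma}

For $\delta\in(0,1]$, let $\Pb^\delta$ be the equivalent measure under which $N$ has intensity $\delta\lam$.

\begin{lemma}\label{lem:G}
For $a\in\{-1,1\}$, the process $G(t):=\Eb^\delta[\exp(-a\int_t^T\Theta(\lam)\,\dd u)\mid\Fc^N_t]$ is bounded above and away from zero, and
\[
\dd G=G_-\big[a\,\Theta(\lam)\,\dd t+V^\top(\dd N-\delta\lam\,\dd t)\big]
\]
for a bounded predictable $V$ with $aV\ge0$ and $\one+V$ bounded away from zero. If $\Phi_{(l)}\equiv0$, then $V_l=0$.
\end{lemma}

Lower bounds come from \emph{proportional strategies} $\pi=\wx_-w$, where $w$ is bounded and $(\Fc^N_t)$-predictable. Let $\tau_n$ be the minimum of $T$ and the $n$th jump time of $N$.

\begin{lemma}\label{lem:prop}
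Put $y_l=y_l(w)$ and $\eta_l=y_l^2-2\rho_ly_l$.

(a) The proportional strategy stopped at $\tau_n$ is admissible. For every $(\Fc_t^N)$-stopping time $\tau\le T$,
\begin{equation}\label{eq:second}
\Eb\big[\wx(\tau)^2\mid\Fc^N_T\big]=\Ec_\tau[\eta]\exp\int_0^\tau\big(w^\top\Sigma(\lam)w-2w^\top B\big)\dd t .
\end{equation}

(b) Let $w$ be deterministic, and let $f,p:[0,T]\to\Rb_+^m$ be bounded and measurable, with
\[
f_l\ge H_l(p_l)+e^{p_l}\big(y_l-\rho_l(1-e^{-p_l})\big)^2,\qquad p_j(t)\ge\sum_l\int_t^Tf_l(u)\Phi_{lj}(u-t)\,\dd u .
\]
Then $\Lambda\ge\int_0^T\big(2w^\top B-|\sigma^\top w|^2-f^\top\mu\big)\dd t$.
\end{lemma}

It is convenient to describe a scenario by its rate of extra shocks. For bounded measurable $\zeta\ge0$, let $\lam^{\delta,\zeta}$ solve $\lam=\mu+\Phi*(\delta\lam+\zeta)$. Define
\[
I(z,\lam):=h(\lam+z\,|\,\lam)=\int_0^z\log(1+u/\lam)\,\dd u,
\]
\[
\Kc_\delta(\zeta):=\int_0^T\Big[\sum_lI\big(\zeta_l,\delta\lam_l^{\delta,\zeta}\big)+\Theta\big(\lam^{\delta,\zeta}\big)\Big]\dd t,\qquad D_\delta:=\inf_\zeta\Kc_\delta(\zeta).
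\]
The function $I$ is homogeneous of degree one. As a function of $1/\lam$ it is nondecreasing, concave and zero at zero. Hence the two inequalities of Lemma \ref{lem:Theta} also hold with $I(z,\cdot)$ in place of $\Theta$.

\begin{lemma}\label{lem:D}
(a) $D=D_1$.

(b) Let $D'_\delta$ be defined from other data $(T',\mu',\Phi')$ and the same $\Theta$. Suppose that $\mu(t)\le\bar\omega\mu'(t')$ and $\Phi(t)\le\bar\omega\Phi'(t')$ for all $t\le T$ and $t'\le T'$, where $\bar\omega\ge1$. Then $D'_\delta\le\bar\omega D/\epsilon$, where $\epsilon=\min\{\delta/\bar\omega,\,T/T'\}$.
\end{lemma}

\section{Myopic strategy and efficient frontier}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and put $\varsigma:=2\rho+\kappa$ and $\theta:=1/(1+\varsigma+\varsigma^2)$.
\begin{enumerate}
\item[(i)] We have $\Lambda\ge\theta D$. More precisely, the proportional strategy $w(t)=\theta\,\Sigma(\lam(t))^{-1}B$ satisfies $\limsup_n\Eb[\wx(\tau_n)^2]\le e^{-\theta D}$.
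\item[(ii)] If $\rho^2<1/2$, then
\[
\frac{D}{1+\varsigma+\varsigma^2}\le\Lambda\le\frac{1+\chi}{1-\sqrt2\,\rho}\,D .
\]
\item[(iii)] If $\rho<1$ and $\omega<\infty$, then $\Lambda\le4\omega^2(1+\chi)(1-\rho^2)^{-2}D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F_\delta:=-\log\Eb^\delta\exp(-\int_0^T\Theta(\lam)\,\dd t)$. Steps 1 and 2 compare $F_\delta$ with the stress test. Steps 3 and 4 compare it with $\Lambda$.

\medskip\noindent\textbf{Step 1:} Show that $D\le F_1$.

Take $a=\delta=1$ in Lemma \ref{lem:G}, and define
\[
\frac{\dd\Qb}{\dd\Pb}=\exp\Big(F_1-\int_0^T\Theta(\lam)\,\dd t\Big)=\Ec_T[V].
\]
Under $\Qb$, source $l$ has intensity $(1+V_l)\lam_l$. Taking logarithms and then $\Qb$-expectations gives
\[
F_1=\Eb^\Qb\int_0^T\Big[\sum_lh\big((1+V_l)\lam_l\,|\,\lam_l\big)+\Theta(\lam)\Big]\dd t .
\]
The functions $x_l(t):=\Eb^\Qb[(1+V_l(t))\lam_l(t)]$ are bounded, and $\Eb^\Qb\lam=\mu+\Phi*x$. Jensen's inequality yields $F_1\ge D$.

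\medskip\noindent\textbf{Step 2:} Show that $F_\delta\le(1+\chi)D_\delta$.

Fix $\zeta$, and now let $N$ have intensity $\delta\lam+\zeta$ under $\Qb$. The relative entropy of $\Qb$ with respect to $\Pb^\delta$ is $\Eb^\Qb\int_0^T\sum_lI(\zeta_l,\delta\lam_l)\,\dd t$. By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
F_\delta\le\Eb^\Qb\int_0^T\Big[\sum_lI(\zeta_l,\delta\lam_l)+\Theta(\lam)\Big]\dd t .
\end{equation}
Write $\bar\lam:=\Eb^\Qb\lam=\lam^{\delta,\zeta}$ and $x:=\delta\bar\lam+\zeta$. Let $M:=N-\int(\delta\lam+\zeta)\,\dd t$ and $\Psi_d:=\delta^{d-1}\Phi^{*d}$. Solving the linear equation for $\lam-\bar\lam$, as in \citet{bdhm}, we get
\[
\lam(t)-\bar\lam(t)=\sum_{d\ge1}\int_{[0,t)}\Psi_d(t-u)\,\dd M(u).
\]
The components of $M$ are orthogonal, so
\[
\Var^\Qb[\lam_l(t)]=\sum_{d,d'\ge1}\sum_j\int_0^t(\Psi_d)_{lj}(t-u)\,(\Psi_{d'})_{lj}(t-u)\,x_j(u)\,\dd u .
\]
We have $\Phi*x\le\bar\lam$ and $\delta\,\Phi*x\le x$. By induction, $\Psi_d*x\le\bar\lam$ for every $d$. In each term of the double sum, bound the factor with the larger index by $\phi_{\max\{d,d'\}}$. What remains is at most $\bar\lam_l(t)$. There are $2d-1$ pairs with maximum $d$, and hence
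\[
\Var^\Qb[\lam_l(t)]\le\chi\,\underline\mu\,\bar\lam_l(t).
\]
This holds however large $\zeta$ is. Since $\lam_l\ge\underline\mu$,
\[
\Eb^\Qb\Big[\frac{\bar\lam_l}{\lam_l}\Big]=1+\Eb^\Qb\Big[\frac{(\lam_l-\bar\lam_l)^2}{\lam_l\bar\lam_l}\Big]\le1+\chi .
\]
By Lemma \ref{lem:Theta} and its analogue for $I$, the right side of \eqref{eq:gibbs} is at most $(1+\chi)\Kc_\delta(\zeta)$.

\medskip\noindent\textbf{Step 3:} Prove (i).

For the stated $w$ we have
\[
w^\top\Sigma w-2w^\top B=(\theta^2-2\theta)\Theta,\qquad \sum_l\lam_ly_l^2\le\theta^2\Theta,\qquad|y_l|\le\theta\kappa,\qquad|\eta_l|\le\varsigma|y_l| .
\]
If $\varsigma=0$, then $\eta=0$, and (i) follows from \eqref{eq:second} and Step 1. Otherwise let $q=1+1/\varsigma$, with conjugate exponent $q'=1+\varsigma$. Then $q|\eta_l|\le(1+\varsigma)\theta\varsigma\le1$. Therefore $c_l:=(1+\eta_l)^q-1\le e^{q\eta_l}-1\le q\eta_l+q^2\eta_l^2$, and
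\[
\Ec_\tau[\eta]\le\Ec_\tau[c]^{1/q}\exp\Big(q\int_0^\tau\sum_l\lam_l\eta_l^2\,\dd t\Big)
\le\Ec_\tau[c]^{1/q}\exp\Big((\varsigma+\varsigma^2)\theta^2\int_0^\tau\Theta\,\dd t\Big).
\]
Note that $\theta^2(1+\varsigma+\varsigma^2)-2\theta=-\theta$. By \eqref{eq:second}, H\"older's inequality and $\Eb\,\Ec_{\tau_n}[c]\le1$,
\[
\Eb\big[\wx(\tau_n)^2\big]\le\Big(\Eb\,e^{-q'\theta\int_0^{\tau_n}\Theta\,\dd t}\Big)^{1/q'}\le\Big(\Eb\,e^{-\int_0^{\tau_n}\Theta\,\dd t}\Big)^{\theta}.
\]
The last step is Jensen's inequality, as $q'\theta\le1$. The right side tends to $e^{-\theta F_1}\le e^{-\theta D}$.

\medskip\noindent\textbf{Step 4:} Prove (ii) and (iii).

We claim that for $\gamma,\delta\in(0,1]$ and $\bar c:=1-\delta(1+\gamma)/2$,
\begin{equation}\label{eq:master}
\rho^2\le(1-\gamma)\bar c\quad\Longrightarrow\quad\Lambda\le\frac{F_\delta}{\gamma}\le\frac{1+\chi}{\gamma}D_\delta .
\end{equation}
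Take $a=1$ in Lemma \ref{lem:G}, and let $Y=G^{1/\gamma}$. In the notation of Lemma \ref{lem:ver}, $A=(\Theta-\delta V^\top\lam)/\gamma$ and $1+U_l=(1+V_l)^{1/\gamma}\ge1$. For $u\ge0$,
\[
u-\frac{(1+u)^\gamma-1}{\gamma}\ge\frac{1-\gamma}{2}\,\frac{u^2}{1+u}.
\]
Indeed, both sides vanish at zero together with their first derivatives, and their second derivatives are $(1-\gamma)(1+u)^{\gamma-2}$ and $(1-\gamma)(1+u)^{-3}$. Since also $u\ge u^2/(1+u)$,
\[
U_l-\frac{\delta V_l}{\gamma}=(1-\delta)U_l+\delta\Big(U_l-\frac{V_l}\gamma\Big)\ge\bar c\,\frac{U_l^2}{1+U_l}.
\]
Put $S:=\sum_l\lam_lU_l^2/(1+U_l)$, and define $v\ge0$ by
\[
v^2:=|\sigma^\top\pi|^2+\sum_l\lam_l(1+U_l)y_l^2\ge\pi^\top\Sigma\pi .
\]
The Cauchy--Schwarz inequality gives $|\pi^\top B|\le v\sqrt\Theta$ and $|\sum_l\lam_l\rho_lU_ly_l|\le\rho v\sqrt S$. So the left side of \eqref{eq:ver} is at least
\[
\frac\Theta\gamma+\bar cS-2v\big(\sqrt\Theta+\rho\sqrt S\big)+v^2
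\ge\Big(\frac1\gamma-1\Big)\Theta-2\rho\sqrt{\Theta S}+(\bar c-\rho^2)S .
\]
The hypothesis of \eqref{eq:master} gives $\bar c\ge\rho^2$ and $(1/\gamma-1)(\bar c-\rho^2)\ge\rho^2$. The last expression is therefore nonnegative. Lemma \ref{lem:ver} and Step 2 now prove \eqref{eq:master}.

For (ii), choose $\delta=1$ and $\gamma=1-\sqrt2\rho$. For (iii), choose $\gamma=\delta=(1-\rho^2)/2$. Then $(1-\gamma)\bar c\ge1-\gamma-\delta=\rho^2$, and $D_\delta\le\omega^2D/\delta$ by Lemma \ref{lem:D}(b).
\end{proof}

\begin{rmk}
Both constants in (ii) tend to one as $\rho,\kappa,\chi\to0$, and they are moderate for realistic parameters. Take any number of assets, each with its own Brownian motion and its own source, and with the parameters of Table 1 in \citet{sz}: premium $0.07$, volatility $0.2$, $\Eb Z=-0.02$, $\Eb Z^2=0.06$, $\alpha_l=5$ and $\lam_{l\infty}=0.48$. Let $\lam_{l0}=\lam_{l\infty}$, and let the row sums of $\beta$ be at most $0.1$. Then $\rho<0.082$, $\kappa<0.25$ and $\chi<0.222$. For every such network and every horizon,
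\[
0.63\,D\le\Lambda\le1.39\,D .
\]
\end{rmk}

\section{Network analysis}\label{sec:net}

To isolate the effect of the network, we consider $k\ge2$ identical assets:
\begin{equation}\label{eq:std}
m=k,\quad J=\mathrm{Id},\quad\sigma=\sigma_0\mathrm{Id},\quad B=b\one,\quad\nu_l=\nu,\quad\mu\equiv\mu_0\one,\quad\Phi(t)=\psi(t)\beta .
\end{equation}
Here $b,\sigma_0,\mu_0>0$, the function $\psi$ is continuous and positive on $[0,T]$, and $\beta\ge0$ has row sums at most one. The returns $R_i(T)$ are uncorrelated, and their variances are bounded uniformly in $k$ and $\beta$.

Let $\Gamma:=\max\{1,\max_j\sum_i\beta_{ij}\}$. We define the \emph{effective number of assets} by
\begin{equation}\label{eq:keff}
\keff(\beta):=\inf_{\zeta\ge0}\int_0^1\sum_i\Big[I(\zeta_i,\lam_i)+\frac1{\lam_i}\Big]\dd t,\qquad\text{where }\dot\lam=\beta(\lam+\zeta),\quad\lam(0)=\one .
\end{equation}
It depends only on the network.

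\begin{theorem}\label{thm:div}
In the market \eqref{eq:std} the following hold, with constants $c,C>0$ that depend only on $b,\sigma_0,\nu,\mu_0,\psi$ and $T$.
\begin{enumerate}
\item[(i)] If $\nu$ is not a point mass, then $c\,\keff(\beta)\le\Lambda\le C\,\keff(\beta)$ for every $\beta$.
\item[(ii)] For every $\nu$ and every $\beta$, we have $c\max\{\sqrt k,\,k/\Gamma\}\le\Lambda\le Ck$.
\item[(iii)] Let $\nu$ not be a point mass. For the star, in which $\beta_{i1}=1$ for all $i$, we have $\Lambda\le C\sqrt k$. For a complete $\Gamma$-ary tree with $\Gamma\ge2$ and depth $d\ge2$, in which each node excites its children with weight one,
\[
c\,k^{1-1/d}\le\Lambda\le C_d\,k^{1-1/d}\log k ,
\]
where $C_d$ also depends on $d$.
\item[(iv)] If $\nu$ is a point mass, then $\Lambda\ge ck$ for every $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $s=s_1$ and $K=\max\psi$, and let $|\cdot|_1$ be the $\ell^1$ norm.

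(i) Here $\Theta(\lam)=\sum_ib^2/(\sigma_0^2+s^2\lam_i)$, which is comparable to $\sum_i1/\lam_i$ on $\{\lam\ge\one\}$. Apply Lemma \ref{lem:D}(b) in both directions between the data $(T,\mu_0\one,\psi\beta)$ and $(1,\one,\beta)$. This shows that $D$ is comparable to $\keff(\beta)$. Moreover $\kappa\le sb/\sigma_0^2$ and $\omega\le K/\min\psi$, and $\chi$ is bounded by Remark \ref{rmk:chi}. Parts (i) and (iii) of Theorem \ref{thm:main} give the claim. The lower bound holds for every $\nu$.

(ii) The upper bound is $\Lambda\le T\Theta(0)$. For the lower bound, fix $\zeta$ in \eqref{eq:keff} and put $z:=\sum_j\int_0^1(\zeta_j-\lam_j)^+\dd t$. The $I$-terms contribute at least $z\log2$. Since $\lam+\zeta\le2\lam+(\zeta-\lam)^+$, Gronwall's inequality gives
\[
\max_i\lam_i(t)\le(1+z)e^{2t},\qquad|\lam(t)|_1\le(k+\Gamma z)e^{2\Gamma t}.
\]
By the first bound, the cost is at least $z\log2+e^{-2}k/(1+z)\ge c\sqrt k$. Using the second bound on $[0,1/\Gamma]$, together with $\sum_i1/\lam_i\ge k^2/|\lam|_1$, the cost is also at least
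\[
z\log2+\frac{e^{-2}k^2}{\Gamma(k+\Gamma z)}\ge\frac{ck}{\Gamma}.
\]

(iii) In the star, shock only the hub, at the rate $\zeta_1(t)=k/\sqrt{1+kt}$. Then $\lam_i(t)\ge\sqrt{1+kt}$ for all $i$. Since $I(z,\lam)\le z\log(1+z/\lam)$,
\[
\keff\le\int_0^1\sqrt{k/t}\,\big(1+\log(1+1/t)\big)\dd t\le C\sqrt k .
\]
In the tree, $\Gamma^d\le k\le2\Gamma^d$, so the lower bound follows from (ii). Shock the root at the rate $\Gamma^d$ on $[0,1/\Gamma]$. The $I$-term is at most $\Gamma^{d-1}\log(1+\Gamma^d)$. The internal nodes contribute at most $2\Gamma^{d-1}$. For $t\ge1/\Gamma$, each leaf has $\lam_i(t)\ge1+(\Gamma t-1)^{d-1}/(d-1)!$, so it contributes at most $C_d\Gamma^{-1}\log\Gamma$. Summing proves the upper bound.

(iv) Now $\rho_1=\pm1$ and $H_l(p)=1-e^{-p}\le p$. Fix $\epsilon\in(0,1]$. Let $p$ solve $-\dot p=K\beta^\top f$ with $p(T)=0$, where $f=p+\epsilon^2\one$. The row sums of $\beta$ are at most one, so $|p|_1\le|f|_1\le\epsilon^2ke^{KT}$. Choose $w_l=y_l/s$ with
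\[
y_l=\rho_1(1-e^{-p_l})+\epsilon e^{-p_l}.
\]
The conditions of Lemma \ref{lem:prop}(b) hold. From $|y_l-\epsilon|\le2\min\{p_l,1\}$ we get $y_l\ge\epsilon-2p_l$ and $y_l^2\le2\epsilon^2+8p_l$. Hence $\Lambda\ge(2b\epsilon/s-C\epsilon^2)kT$, and a small $\epsilon$ completes the proof.
\end{proof}

\begin{rmk}
Compare the star with $\beta=\mathrm{Id}$. The two matrices have the same spectral radius, each intensity process has the same law in the two markets, and the returns have the same means and covariances. Yet, for random jump sizes, the exponents are of order $\sqrt k$ and $k$. In the star, about $\sqrt k$ early jumps of the hub make every asset so risky that little more can be earned. When the jump size is constant, a bounded position in the hub insures against this scenario.
\end{rmk}

\section{Computational analysis}\label{sec:comp}

Fix a jump law $\nu$, and let $Z$ have this law. Let $\mathcal C(\nu)$ be the class of exponential models \eqref{eq:exp} with rational parameters, $\nu_l=\nu$ for all $l$, and
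\[
\lam_{l0},\lam_{l\infty}\ge1,\qquad\beta_{lj}\le1,\qquad\sum_j\beta_{lj}\le\tfrac34\alpha_l,\qquad\kappa\le1 .
\]
The \emph{size} $\sz\ge2$ of such a market is the least integer that bounds the bit length of its description, the absolute values of its parameters (including $T$), and the numbers $1/T$, $1/|B|$ and $\Theta(0)$. To approximate $\Lambda$ within a factor $A$ is to output a number in $[\Lambda,A\Lambda]$.

\begin{theorem}\label{thm:comp}
There are $c,C>0$, depending only on $\nu$, such that the following hold on $\mathcal C(\nu)$.
\begin{enumerate}
\item[(i)] If $\Var[Z]>(\Eb Z)^2$, then $\Lambda$ can be approximated within the factor $C$ in time polynomial in $\sz$.
\item[(ii)] If $\Var[Z]=(\Eb Z)^2$, the same holds with the factor $C\log\sz$.
\item[(iii)] If $\Var[Z]<(\Eb Z)^2$, it is NP-hard to approximate $\Lambda$ within the factor $\sz^c$. Moreover, there are markets of arbitrarily large size with $\Lambda\ge\sz^cD$.
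\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are proved in Appendix \ref{app:alg}. For (iii) we use the following theorem of \citet{bglr}. For every constant $C_0$, given a set cover instance and an integer $K\ge1$, it is NP-hard to distinguish $\mathrm{opt}\le K$ from $\mathrm{opt}>C_0K$. Here $\mathrm{opt}$ is the least number of sets that cover all elements. By duplicating elements, we may assume that there are $n$ elements and at most $n$ sets, that $K\le n$, and that $n$ is large. All constants below depend only on $\nu$. We write $s=s_1$ and $H=H_1$.

\medskip\noindent\textbf{Step 1:} Construct the market.

Since $\rho^2>1/2$, there are rationals $p_*\in(0,1]$ and $a\in(1/2,3/4]$ with
\begin{equation}\label{eq:damp}
2aH(p_*)\le p_* .
\end{equation}
This is the only use of the assumption on $\nu$. Choose a rational $a'\in(1/2,a)$, an integer $\tau\ge1$ with $a(1-e^{-\tau})>a'$, and a rational $b\in(0,1/s]$. Put $g=2a'\in(1,2)$, and let $\ell$ be the least integer with $g^\ell\ge n^7$. Set
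\[
L=2^\ell,\qquad T=2\tau(\ell+1),\qquad Q=C_2nKT,\qquad\beta_*=\frac{p_*}{2QT},
\]
where the integer $C_2$ is chosen in Step 2. Fix an integer $E\in[e^T,2e^T]$.

Every asset has its own source, with loading one, and its own Brownian motion, with volatility one. There are two groups of assets.

\emph{Trees.} For each set $v$ there is a complete binary tree of depth $\ell$, whose leaves are numbered $1,\ldots,L$. Each node is an asset with zero premium and $\alpha_l=1$. The root has baseline $1+LTe^{-t}$. Every other node has baseline $1$ and is excited by its parent with kernel $ae^{-t}$.

\emph{Cells.} For each position $j\le L$ there are $Q$ cells. A cell contains one \emph{stock} with premium $b$ and intensity $n(1+Ee^{-t})$. It also contains a \emph{hedge} $(i,v)$ with zero premium for each element $i$ and each set $v\ni i$. The cell has $n$ further Brownian factors of its own, one for each element. The stock has loading $L$ on each of these factors, and the hedge $(i,v)$ has loading $L$ on factor $i$. The source of that hedge has baseline $1$ and is excited by leaf $j$ of tree $v$ with kernel $\beta_*e^{-t/T}$. Sources in cells excite nothing.

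The function $\Theta$ is a sum over cells. Minimizing the variance of one unit of stock over the hedges gives
\begin{equation}\label{eq:cell}
\Theta_{\rm cell}=\frac{b^2}{1+s^2\lam_{\rm stock}+\sum_i\mathcal V_i},\qquad
\frac1{\mathcal V_i}=\frac1{L^2}+\sum_{v\ni i}\frac1{1+s^2\lam_{(i,v)}} .
\end{equation}
The myopic portfolio holds no tree assets and at most $b$ in each stock. Per unit of stock, it shorts $\mathcal V_i/(1+s^2\lam_{(i,v)})\le1$ of the hedge $(i,v)$. Hence $\kappa\le sb\le1$, and the market belongs to $\mathcal C(\nu)$. Since $\ell,T=O(\log n)$, it has size $\sz\le n^{O(1)}$ and can be constructed in polynomial time.

\medskip\noindent\textbf{Step 2:} If $\mathrm{opt}\le K$, then $\Lambda\ge L$.

Fix a cover with at most $K$ sets. For each element $i$, choose a set $v(i)\ni i$ in the cover. We apply Lemma \ref{lem:prop}(b).

In each cell, trade only during $[T-1,T]$. Hold $\epsilon/n$ in the stock and $-\epsilon/n$ in each hedge $(i,v(i))$, where $\epsilon=b/(2+8s^2)$. The factor risks cancel. For cell sources take $p_l=0$ and $f_l=y_l^2$. The stock's intensity is at most $7n$ on this interval. So each cell contributes at least
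\[
\big(2b\epsilon-(2+8s^2)\epsilon^2\big)/n=c_1/n,\qquad c_1:=b^2/(2+8s^2).
\]

On trees outside the cover, take $w_l=p_l=f_l=0$. On trees in the cover, take
\[
p_l\equiv p_*,\qquad f_l\equiv H(p_*)\le1,\qquad y_l\equiv\rho_1(1-e^{-p_*}).
\]
At an internal node, the condition on $p$ follows from \eqref{eq:damp}. A leaf excites at most $Qn$ hedges, each with $\int_0^Tf_l\,\dd t\le n^{-2}$, so there it follows from $Q\beta_*\le p_*$. A tree has fewer than $2L$ nodes. Each tree in the cover therefore contributes at least $-C_1LT$, where $C_1=2s^{-2}+3$.

Choose $C_2$ with $c_1C_2\ge C_1+1$. Then $\Lambda\ge c_1LQ/n-C_1KLT\ge L$.

\medskip\noindent\textbf{Step 3:} Show that $\Lambda\le\log\Eb\exp\int_0^T\Theta(\lam)\,\dd t$.

Take $G$ from Lemma \ref{lem:G} with sign $-1$ and $\delta=1$, and let $Y=1/G$. Then $A=\Theta+V^\top\lam$ and $V_l=-U_l/(1+U_l)$, and $U_l=0$ for cell sources. Let $\pi_c$ be $\pi$ with its tree positions set to zero. The left side of \eqref{eq:ver} is at least
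\[
\big[\Theta-2\pi_c^\top B+\pi_c^\top\Sigma\pi_c\big]+\sum_{l\text{ in a tree}}\lam_l\Big[\frac{U_l^2}{1+U_l}-2\rho_1U_ly_l+(1+U_l)y_l^2\Big].
\]
Every bracket is nonnegative, so Lemma \ref{lem:ver} applies.

\medskip\noindent\textbf{Step 4:} Bound the probability that cascades die out.

Let $m_d:=\frac12LT(a')^d=\frac12T2^{\ell-d}g^d$. Call a node at depth $d$ \emph{quiet} if it has fewer than $m_d$ jumps in $[0,\tau(d+1)]$. Call it \emph{failing} if it is quiet and either it is the root or its parent is not quiet. Let $q_v$ be the number of quiet leaves of tree $v$.

Given the paths at smaller depths, the counts at depth $d$ are independent Poisson variables. If the parent is not quiet, the mean is at least $a(1-e^{-\tau})m_d/a'$. At the root it is at least $2(1-e^{-1})m_0$. Both means exceed the threshold by a fixed factor. By Chernoff's bound, a node fails with conditional probability at most $e^{-4c_3m_d}$, for some $c_3>0$.

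Every quiet leaf is a failing node or descends from one. A node at depth $d$ has $2^{\ell-d}\le2m_d/T$ leaves in its subtree. Conditioning level by level, and using $m_d\ge m_\ell\ge g^\ell$, we obtain
\begin{equation}\label{eq:quiet}
\Eb\,e^{c_3Tq_v}\le\prod_{d=0}^\ell\big(1+e^{-2c_3m_d}\big)^{2^d}\le\exp\big(2^{\ell+1}e^{-2c_3g^\ell}\big)\le C .
\end{equation}

\medskip\noindent\textbf{Step 5:} If $\mathrm{opt}>C_0K$, then $\Lambda\le L/n$.

By \eqref{eq:cell}, $\Theta_{\rm cell}(t)\le c_2e^{t-T}/n$, where $c_2=b^2/s^2$. So every cell contributes at most $c_2/n$ to $\int_0^T\Theta\,\dd t$. Its contribution on $[0,T/2]$ is at most $c_2g^{-\ell}$.

Call position $j$ \emph{covered} if the sets $v$ whose $j$th leaf is quiet form a cover. There are at most $\sum_vq_v/\mathrm{opt}$ covered positions. At an uncovered position there is an element $i$ such that, for every $v\ni i$ and every $t>T/2$,
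\[
\lam_{(i,v)}(t)\ge\beta_*m_\ell/e\ge g^\ell/(CQ).
\]
For these times $\Theta_{\rm cell}\le b^2/\mathcal V_i\le CnQg^{-\ell}$. Sum over the $LQ$ cells, and use $Q\le C_2n^2T$ and $g^\ell\ge n^7$. This gives
\begin{equation}\label{eq:path}
\int_0^T\Theta(\lam)\,\dd t\le\frac{CLT^3}{n^2}+\frac{c_2C_2K}{\mathrm{opt}}\,T\sum_vq_v .
\end{equation}
Take $C_0=c_2C_2/c_3$. The trees are independent, so Step 3, \eqref{eq:quiet} and \eqref{eq:path} yield
\[
\Lambda\le CLT^3/n^2+Cn\le L/n
\]
for large $n$. Together with Step 2 and $\sz\le n^{O(1)}$, this proves NP-hardness.

Finally, take one set that contains all $n$ elements, and let $K=1$. Step 2 gives $\Lambda\ge L$. On the other hand $D\le F_1\le\Eb\int_0^T\Theta\,\dd t\le L/n$ for large $n$, by Jensen's inequality, \eqref{eq:quiet} and \eqref{eq:path}.
\end{proof}

\begin{rmk}
In the hard markets the horizon is of order $\log\sz$ times the memory of the tree kernels. When $\rho<1$, some such separation of time scales is needed for the stress test to fail, because Theorem \ref{thm:main}(iii) bounds $\Lambda/D$ on $\mathcal C(\nu)$ whenever $\omega$ is bounded.
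\end{rmk}

\section{Conclusion}\label{sec:con}

We have related the efficient frontier of a contagious market to a convex stress test. When jump sizes have variance larger than their squared mean, and $\kappa$ and $\chi$ are bounded, the test gives the frontier exponent up to constants in any dimension, and a scaled myopic strategy attains that order. When the variance is smaller, the investor can profit from choosing which cascades to hedge, and this choice is as hard as set cover. For identical assets with bounded incoming excitation over a fixed horizon, contagion can reduce the effective number of assets from $k$ to $\sqrt k$, but no further. Our model has constant risk premia and unconstrained portfolios. It would be interesting to know what remains true when premia respond to the intensities.

\appendix

\section{Proofs of the lemmas in Section \ref{sec:heur}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:ver}]
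Let $\pi$ be admissible. By It\^o's formula, the drift of $Y\wx^2$ is $Y$ times
\[
A\wx^2-2\wx\pi^\top B+|\sigma^\top\pi|^2+\sum_l\lam_l\big[U_l\wx^2-2\rho_lU_ly_l\wx+(1+U_l)y_l^2\big].
\]
This is a quadratic form in $(\wx,\pi)$, and it is nonnegative by \eqref{eq:ver}. So $Y\wx^2$ is a local submartingale. It is dominated by a multiple of $\sup_t\wx(t)^2$, which is integrable by admissibility and Doob's inequality. Hence $\Eb[\wx(T)^2]\ge Y(0)$. For the last claim, take $U=0$ and $A=\Theta(0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
The bounds on $G$ follow from $0\le\Theta\le\Theta(0)$. For a continuous $f>0$ on $[t,T]$, start \eqref{eq:lam} at time $t$ with baseline $f$, and let $N$ have intensity $\delta\lam$. Let $\mathsf G(t,f)$ be the resulting expectation of $\exp(-a\int_t^T\Theta(\lam)\,\dd u)$.

Construct all these processes by thinning one Poisson random measure. A larger $f$ gives a larger $\lam$ on every path, so $a\mathsf G$ is nondecreasing in $f$. Two processes with nearby $(t,f)$ have the same jumps with probability close to one, so $\mathsf G$ is continuous.

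We have $G(t)=\mathsf G(t,f_t)$, where $f_t(u)=\mu(u)+\int_{[0,t]}\Phi(u-u')\,\dd N(u')$. This version is c\`adl\`ag, and a jump of $N_l$ at time $t$ multiplies it by
\[
1+V_l(t):=\mathsf G\big(t,f_{t-}+\Phi_{(l)}(\cdot-t)\big)\big/\mathsf G(t,f_{t-}).
\]
This $V$ has the stated properties. The bounded $\Pb^\delta$-martingale $G(t)\exp(-a\int_0^t\Theta\,\dd u)$ is a stochastic integral with respect to $N-\delta\int\lam\,\dd t$. Its jumps identify the integrand, which gives the equation for $G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prop}]
(a) Solving $\dd\wx=-\wx_-w^\top\dd R$ shows that $\wx(\tau)$ is the product of
\begin{itemize}
\item $\exp\int_0^\tau(\sum_l\rho_ly_l\lam_l-w^\top B)\,\dd t$,
\item the stochastic exponential of $-\int w^\top\sigma\,\dd W$ at $\tau$, and
\item one factor $1-y_lZ_l/s_l$ for each jump up to $\tau$.
\end{itemize}
Given $\Fc^N_T$, these factors are independent. The Brownian factor has second moment $\exp\int_0^\tau|\sigma^\top w|^2\dd t$, and a jump factor has second moment $1+\eta_l$. Since $2\rho_ly_l=y_l^2-\eta_l$, this is \eqref{eq:second}. Up to $\tau_n$, both $\lam$ and the right side of \eqref{eq:second} are bounded, which gives admissibility.

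(b) Let $c_l:=(1+\eta_l)e^{p_l}-1$. By \eqref{eq:H}, $y_l^2+c_l-\eta_l\le f_l$. So \eqref{eq:second} gives
\[
\Eb\big[\wx(t)^2\mid\Fc_T^N\big]\le\Ec_t[c]\exp\Big(\int_0^t\big(|\sigma^\top w|^2-2w^\top B+f^\top\lam\big)\dd u-\int_{[0,t]}p^\top\dd N\Big).
\]
By Fubini's theorem, the condition on $p$ and $f\ge0$,
\[
\int_0^tf^\top\lam\,\dd u\le\int_0^tf^\top\mu\,\dd u+\int_{[0,t]}p^\top\dd N .
\]
Under the measure with density $\Ec_T[c]$, the mean of $\lam(t)$ is bounded. Hence $\Eb[\wx(t)^2(1+|\lam(t)|)]$ is bounded, and the strategy is admissible. Taking expectations at $t=T$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:D}]
By iteration, a bounded $u$ with $u\le\mu+\Phi*(\delta u+\zeta)$ satisfies $u\le\lam^{\delta,\zeta}$.

(a) Given $\zeta$, the scenario $x=\lam^{1,\zeta}+\zeta$ has cost $\Kc_1(\zeta)$ in \eqref{eq:D}. Conversely, given $x$, put $u=\mu+\Phi*x$ and $\zeta=(x-u)^+$. Then $u\le\lam^{1,\zeta}$ and $I(\zeta_l,u_l)\le h(x_l\,|\,u_l)$. Since $I$ and $\Theta$ are nonincreasing in $\lam$, $\Kc_1(\zeta)$ is at most the cost of $x$.

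(b) Given $\zeta$, write $\lam=\lam^{1,\zeta}$. For $t\le T'$, put $u(t)=\lam(\epsilon t)/\bar\omega$ and $\zeta'(t)=\epsilon\zeta(\epsilon t)$. A change of variables gives
\[
u\le\mu'+\Phi'*(\epsilon\bar\omega u+\zeta')\le\mu'+\Phi'*(\delta u+\zeta').
\]
So the intensity $\lam'$ that corresponds to $(\delta,\zeta')$ in the second model satisfies $\lam'\ge u$, and $\delta\lam'(t)\ge\epsilon\lam(\epsilon t)$. Consequently,
\[
I\big(\zeta_l'(t),\delta\lam_l'(t)\big)\le\epsilon I\big(\zeta_l(\epsilon t),\lam_l(\epsilon t)\big),\qquad\Theta(\lam'(t))\le\bar\omega\,\Theta(\lam(\epsilon t)).
\]
Integrating over $[0,T']$ bounds the cost of $\zeta'$ by $\bar\omega\Kc_1(\zeta)/\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:comp}(i) and (ii)}\label{app:alg}

The letter $P$ denotes quantities bounded by a fixed polynomial in $\sz$, and $\|\zeta\|_1:=\sum_l\int_0^T\zeta_l\,\dd t$. On $\mathcal C(\nu)$ we have $\phi_d\le(3/4)^{d-1}$ and $\chi\le28$. The resolvent $\Psi(t):=\sum_{d\ge1}\Phi^{*d}(t)=e^{(\beta-\mathrm{Diag}[\alpha])t}\beta$ has entries in $[0,4]$ and is $P$-Lipschitz. Also
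\[
\lam^{1,\zeta}=\mu+\Psi*(\mu+\zeta)\ge\one .
\]
In particular, $\Kc_1$ is convex.

\medskip\noindent\textbf{Step 1:} Obtain a priori bounds.

Since $\Kc_1(0)\le T\Theta(0)$, we need only consider $\zeta$ with $\Kc_1(\zeta)\le T\Theta(0)$. We have $I(z,\lam)\ge z^2/(2(\lam+z))$. The Cauchy--Schwarz inequality then gives
\[
\|\zeta\|_1^2\le2T\Theta(0)\,\|\lam^{1,\zeta}+\zeta\|_1\le P(1+\|\zeta\|_1).
\]
Hence $\|\zeta\|_1\le P$ and $\lam^{1,\zeta}\le P\one$. As $\Theta(\lam)\ge|B|^2/\|\Sigma(\lam)\|$, it follows that $D\ge1/P$.

\medskip\noindent\textbf{Step 2:} Compare $\Lambda$ with $D$.

Theorem \ref{thm:main} gives $\Lambda\ge D/13$ in all cases, and $\Lambda\le CD$ if $\rho^2<1/2$. Let $\rho^2=1/2$. Choose an integer $\ell=O(\log\sz)$ such that $\|\mu+\zeta\|_1\sum_{d>\ell}\phi_d\le1$ for all $\zeta$ from Step 1. Put $\gamma=1/(6\ell+6)$ and $\delta=1-3\gamma$. Then $\delta^{\ell+1}\ge1/2$, and
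\[
(1-\gamma)\big(1-\delta(1+\gamma)/2\big)=(1+\gamma+\gamma^2-3\gamma^3)/2\ge\rho^2 .
\]
Furthermore,
\[
\lam^{\delta,\zeta}\ge\delta^\ell\Big(\mu+\sum_{d=1}^\ell\Phi^{*d}*(\mu+\zeta)\Big)\ge\tfrac12\delta^\ell\lam^{1,\zeta},
\]
because the bracket is at least $\one$ and at least $\lam^{1,\zeta}-\one$. Thus $\delta\lam^{\delta,\zeta}\ge\lam^{1,\zeta}/4$, and so $D_\delta\le4D$. By \eqref{eq:master}, $\Lambda\le CD\log\sz$.

\medskip\noindent\textbf{Step 3:} Compute $D$ within a constant factor.

Replacing $s_1^2$ by a fixed rational within a factor two changes $D$ by at most that factor. So we may take $s_1^2$ rational. By Step 1, it is enough to compute $D$ with an additive error $1/P$.

We first make $\zeta$ polynomially bounded. For $u\in[0,\Delta]$, let $\zeta^u$ be $\zeta$ delayed by $u$, with $\zeta^u=0$ on $[0,u)$. The function $\lam^{1,0}\ge\one$ is $P$-Lipschitz, so
\[
\lam^{1,\zeta^u}(t)\ge(1-P\Delta)\,\lam^{1,\zeta}(t-u),\qquad t\ge u .
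\]
Hence $\Kc_1(\zeta^u)\le\Delta\Theta(0)+\Kc_1(\zeta)/(1-P\Delta)$. By convexity, the average of $\zeta^u$ over $u\in[0,\Delta]$ obeys the same bound, and its entries are at most $\|\zeta\|_1/\Delta$. Taking $\Delta$ polynomially small, we may assume $0\le\zeta\le P\one$.

Next, replace $\zeta$ by its averages over the intervals of a grid of mesh $\Delta'$. This changes $\lam^{1,\zeta}$ by at most $P\Delta'$ uniformly. The function $\lam^{1,\zeta}$ is $P$-Lipschitz in time, and $I$ and $\Theta$ are $P$-Lipschitz in $\lam\ge\one$. So we may also freeze $\lam^{1,\zeta}$ at the left end of each interval, with an error $P\Delta'$. Once $\lam$ is frozen, averaging $\zeta$ does not increase the cost, because $I$ is convex in its first argument.

For polynomially small $\Delta'$, we are left with a finite sum of terms $I$ and $\Theta$, evaluated at affine functions of polynomially many variables in a box. After the coefficients are rounded to rationals, this convex function can be evaluated to any number of digits in polynomial time. The ellipsoid method finds the minimum of such a function over a box, to any prescribed accuracy, in polynomial time \citep[Section 4.3]{gls}. Together with Step 2, this proves (i) and (ii). \qed

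\end{document}
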